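\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}

\title{Lower Bounds for Finding Fair Draws\\ in Terms of the Number of Matches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A draw gives each of $n$ teams $k$ opponents, and it is fair if all opponent sets have the same average strength.
For $k$ between a large constant and $n/18$, we show that the existence of a fair draw can express any 3-SAT formula with up to order $M=nk\log(n/k)/\log n$ clauses, using strengths of polynomially many bits.
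Hence, unless 3-SAT with $m$ clauses can be solved in time $2^{m^{1-\Omega(1)}}$, fair draws cannot be found in time $2^{n^{2-\Omega(1)}}$.
In the same range, and without any hypothesis, branching on matches in the standard integer program can require $2^{\Omega(M)}$ nodes, even with Lasserre relaxations of level $\Omega(M)$.
Both exponents nearly match exhaustive search.
With $k$ pots, time $2^{O(n)}$ suffices.
\end{abstract}

\section{Introduction}\label{sec:intro}
An incomplete round robin tournament (iRR) has $n$ teams, each of which meets only $k$ of the others.
The league phase of the UEFA Champions League is the best known example.
Since teams differ in strength, an organizer would like a \emph{fair} draw, in which the opponents of every team have the same average strength.

Wessel and Spieksma~\cite{WS} show that the existence of a fair draw can be decided in polynomial time for $k=2$ and is NP-complete for every fixed $k\ge3$.
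Hardness holds with or without $k$ pots, and with or without two associations.
They compute fairest draws with an integer program that has a variable for every possible match.

Their reductions start from Numerical 3-Dimensional Matching.
That problem asks for a partition of numbers into groups, and dynamic programming solves it in time $2^{O(n)}$.
Trying all draws takes much longer, namely $2^{O(nk\log(en/k))}$, which is $2^{O(n^2)}$ when $k$ is proportional to $n$.
The input is just a list of $n$ numbers, so one may hope that the smaller bound is the right one.
Does the exponent grow with the number of teams, or with the number of matches?

We show that without pots it is the number of matches, under a weak hypothesis for general algorithms and unconditionally for branch-and-bound.
Write
\[
M=M(n,k)=\frac{nk\log(n/k)}{\log n}.
\]
This is $\Theta(nk)$ for $k\le n^{1-\varepsilon}$, and $\Theta(n^2/\log n)$ for $k=\lfloor n/18\rfloor$.
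The first three results below concern $k_0\le k\le n/18$, where $k_0$ is a large absolute constant, and strengths with polynomially many bits.
\begin{itemize}
\item Every 3-SAT formula with at most $\delta M$ clauses reduces in polynomial time to the existence of a fair draw with exactly $n$ teams and $k$ opponents. Here $\delta>0$ is an absolute constant (Theorem~\ref{thm:main}).
\item Suppose that 3-SAT with $m$ clauses needs time $2^{m^{1-o(1)}}$. Then, for $k=\lfloor n^\kappa/18\rfloor$ with rational $0<\kappa\le1$, the best exponent for finding a fair draw is $n^{1+\kappa\pm o(1)}$ (Corollary~\ref{cor:time}).
\item On some instances, every branch-and-bound tree that branches on the match variables of the integer program has $2^{\Omega(M)}$ leaves, even if its nodes use Lasserre relaxations of level $\Omega(M)$. For $k\le n^{1-\varepsilon}$ this level is best possible up to a constant factor (Theorem~\ref{thm:bb}).
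\item With $k$ pots, and in the base case with $k=n/2$, time $2^{O(n)}$ suffices (Theorem~\ref{thm:easy}). Under the hypothesis above, the four NP-complete settings of~\cite{WS} therefore fall into two groups of very different complexity.
\end{itemize}
Table~\ref{tab:overview} compares the bounds.
The construction also shows that finding a \emph{connected} fair draw for given strengths is NP-complete for every fixed $k\ge k_0$.
In~\cite{WS}, hardness of connectivity is proved for arbitrary admissible opponent sets.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Worst-case bounds. Only the entry marked $*$ needs a hypothesis.}\label{tab:overview}
\begin{tabular}{llll}
\toprule
setting & measure & upper bound & lower bound\\
\midrule
no pots, $k=\lfloor n^\kappa/18\rfloor$ & time & $2^{O(n^{1+\kappa}\log n)}$ & $2^{n^{1+\kappa-o(1)}}$ $(*)$\\
no pots, $k_0\le k\le n/18$ & tree size & $2^{O(M\log n)}$ & $2^{\Omega(M)}$\\
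no pots, $k_0\le k\le n/18$ & Lasserre level & $nk/2+1$ & $\Omega(M)$\\
$k$ pots & time & $3^n$ & \\
base case, $k=n/2$ & time & $2^{n/2}$ & \\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:problem} fixes the terminology.
Section~\ref{sec:systems} turns a formula into equations on the rows and columns of a matrix, and Section~\ref{sec:draws} realizes these equations by strengths.
Section~\ref{sec:ip} treats the integer program, and Section~\ref{sec:conclusion} concludes.

\subsection{Literature}
The closest work is~\cite{WS}, and we know of no earlier lower bound for this problem with an exponent superlinear in $n$.
For strengths $1,\dots,n$, fair draws are distance magic labelings of regular graphs~\cite{MRS,Froncek}.
Gupta and Zehavi~\cite{GZ} study the variant in which the graph is given and teams must be assigned to its vertices.
Cs\'aji and Csat\'o~\cite{CC} prove hardness for a problem about the match outcomes of a given iRR.

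Superlinear exponents are known for several graph problems under the Exponential Time Hypothesis (ETH).
Examples are subgraph isomorphism~\cite{Cygan} and list edge coloring, for which Kowalik and Soca{\l}a~\cite{KS} obtain $2^{\Omega(n^2)}$.
Lemma~\ref{lem:pack} borrows their idea of letting one vertex carry many variables.
It also routes variables through a network, following Marx~\cite{Marx}; Bene\v{s} networks~\cite{Benes} were used for that purpose in~\cite{CDNW}.
In all these problems the input contains a graph.
Here no match is forbidden and all teams obey the same equation, so the structure has to be forced by the strengths alone.
This is the main work of the paper.

Lemma~\ref{lem:blocks}(d) is a variant of the known classification of Boolean degree-one functions on the slice; see~\cite{FI}.
Section~\ref{sec:ip} uses the lower bound of Grigoriev~\cite{Grigoriev} and Schoenebeck~\cite{Schoenebeck}.
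We transfer it along a local reduction, as in~\cite{Tulsiani}, and apply the halving argument for tree-like proofs~\cite{BW}.

We do not assume ETH, since slightly subexponential algorithms for 3-SAT have recently been reported; see the discussion in~\cite[Section~5]{Witness}.
Our conditional bound uses the weaker Satisfiability Hypothesis of Stearns and Hunt~\cite{SH}, which is compatible with those algorithms.

\section{Problem Description}\label{sec:problem}
Let $T$ be a set of $n$ teams with strengths $s_i\in\mathbb N$, given in binary, and let $\bar s$ be their average.
Logarithms are to base $2$, and $[\,\cdot\,]$ is the indicator of a statement.
Exponential running times omit factors polynomial in the input length.

\begin{definition}[Fair draw]
A \emph{draw} is a simple $k$-regular graph on $T$.
Its edges are \emph{matches} and its neighborhoods are \emph{opponent sets}.
Its \emph{bandwidth} is the largest difference between the average strengths of two opponent sets.
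It is \emph{fair} if its bandwidth is $0$.
\end{definition}

Every team lies in $k$ opponent sets.
So a draw is fair exactly when every opponent set has total strength $k\bar s$.
We keep the problem names of~\cite{WS}.
\begin{description}
\item[$iRR$ (base case):] given $k$ and $s_1,\dots,s_n$, is there a fair draw?
\end{description}
In $iRR_{2,1}$ the teams belong to two associations, and matches within an association are forbidden.
In $iRR_{n,k}$ the teams are divided into $k$ pots of equal size, and each team plays one team from each pot.
In $iRR_{2,k}$ both rules apply.

A \emph{formula} $\varphi$ is a conjunction of $m$ clauses with three literals each, not necessarily distinct.
The \emph{Satisfiability Hypothesis} states that for no $\varepsilon>0$ can satisfiability of formulas be decided in time $2^{O(m^{1-\varepsilon})}$.

For an assignment $\xi$, let $\chi_j(\xi)=[\xi\text{ violates clause }j]$.
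An \emph{error term} is a function of $\xi$ that is a linear combination of $\chi_1,\dots,\chi_m$ with fixed scalar or vector coefficients.
Error terms vanish at satisfying assignments.

\section{From formulas to systems of equations}\label{sec:systems}
We first work with a more permissive problem.
Section~\ref{sec:pack} packs a formula into it, and Section~\ref{sec:plain} removes most of its extra features.
All constructions take time polynomial in $N$, and all implied constants are absolute.

\begin{definition}[System]
A \emph{system} has row nodes and column nodes.
Each side is partitioned into \emph{classes}, and some pairs of a row class and a column class are \emph{allowed}.
A \emph{candidate} is a matrix $S$ with entries in $\{-1,0,1\}$ that vanishes outside the allowed pairs; we write $S(r,c)=S(c,r)$.
Each class $a$ assigns an integer vector $w_a(u)$, its \emph{weight}, to every node $u$ of the other side.
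Each node $v$ of class $a$ has a \emph{target} $\tau(v)$ and the equation
\[
\sum_u S(v,u)\,w_a(u)=\tau(v).
\]
A \emph{solution} is a candidate that satisfies all equations.
\end{definition}

Thus we may impose any list of scalar linear equations on a class, provided that its nodes differ only in their right-hand sides.

\begin{definition}[Encoding]
An \emph{encoding} of $\varphi$ of \emph{degree} $\Delta$ is a system together with a candidate $S_\xi$ for every assignment $\xi$, such that:
\begin{enumerate}[(i)]
\item all $S_\xi$ vanish outside one set of allowed positions, the \emph{mask}, which has at most $\Delta$ positions in any row or column;
\item each entry of $S_\xi$ depends on at most three variables, and $S_\xi$ satisfies each equation up to an error term;
\item if the system has a solution, supported on the mask or not, then $\varphi$ is satisfiable.
\end{enumerate}
\end{definition}

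\subsection{Packing a formula}\label{sec:pack}

\begin{lemma}\label{lem:pack}
Let $\Delta$ be sufficiently large and let $N\ge2\Delta$.
Every formula with $m\le M(N,\Delta)/448$ clauses has an encoding with two row classes, three column classes, $O(N)$ nodes and degree $O(\Delta)$.
\end{lemma}
\begin{proof}
Put
\[
\beta=\lfloor\log(N/\Delta)\rfloor,\quad D=\lceil(\log\Delta)/\beta\rceil,\quad L=\lfloor\log(\Delta/D)\rfloor,\quad P=2^{L-3}.
\]
Then $D\le2\log N/\log(N/\Delta)$ and $P>\Delta/(16D)$, so $14m\le NP$.
Since $D\le\lceil\log\Delta\rceil$, we also have $P>40$.

\emph{A graph.}
We first express $\varphi$ by a graph with a $\pm1$ unknown on each edge and one linear equation at each vertex, where $+1$ means true.
Each clause has a vertex.
Each variable has a path with one vertex per occurrence, joined to the vertex of the corresponding clause.
A path vertex forces its edges to be equal by $y+y'-2y''=0$, $y-y'=0$ or $0=0$, according to its degree.
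A clause vertex has two further edges $y,y'$ leading to leaves with the equation $0=0$.
Its own equation is $\pm y_1\pm y_2\pm y_3-y-y'=1$, with the signs of its literals.
Suitable $y,y'$ exist exactly when the clause is satisfied.
Otherwise we take $y=y'=-1$, and the left-hand side is $-1$.
Finally, subdivide every edge by a vertex that forces its two edges to be equal.

The resulting graph $\Gamma$ is simple and bipartite, with degrees between $1$ and $5$ and at most $14m\le NP$ vertices.
Its equations are solvable only if $\varphi$ is satisfiable.
Every $\xi$ gives edge values that depend on at most three variables each and satisfy the equations up to error terms.

\emph{Groups.}
We color the vertices greedily with $P$ colors so that vertices at distance two get different colors.
This rule excludes at most $20$ colors at each step.
First color the left side, using no color more than $2N$ times; this excludes at most $P/2$ further colors.
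Then color the right side, so that at most $B=\lceil100N/P\rceil$ edges join any left color to any right color.
A left color meets at most $10N$ edges, so it has reached this limit with at most $P/10$ right colors.
Again at most $P/2$ further colors are excluded.
As the neighbors of a vertex have distinct colors, each step raises each count by at most one, and the coloring succeeds.

Two vertices of the same side and color \emph{conflict} if they have neighbors of equal color.
A vertex has at most $5B$ conflicts, so each color class on each side splits into at most $5B+1$ conflict-free \emph{groups}.
There are $O(N)$ groups.
The edges leaving a group end in pairwise different colors.
Hence a group has at most $P$ edges and at most $P$ vertices, and at most one edge joins any two groups.

\emph{A network.}
Cut the strings in $\{0,1\}^L$ into $D$ segments of at most $\beta$ bits, possibly empty.
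Take layers $0,\dots,2D-1$, each a copy of $\{0,1\}^L$.
Draw an arc from layer $j-1$ to layer $j$ whenever the two strings agree outside segment $\min\{j,2D-j\}$.
In this Bene\v{s} network, every bijection from the inputs (the first layer) to the outputs (the last layer) is realized by vertex-disjoint paths.
This is clear for $D=1$.
In general, deleting the first segment turns the bijection into a regular bipartite multigraph.
By K\H{o}nig's theorem its edges can be properly colored with the values of the first segment.
Let the first arc of each path write its color, and route each color class by induction.

Add $P$ sinks, and reserve five outputs for each of them.
Join each reserved output to its sink by five parallel arcs with \emph{gains} $-2,\dots,2$.
All other arcs have gain $1$.
The number of arcs is $O(D2^{L+\beta})=O(N)$.

Consider a group with vertices $v_1,v_2,\dots$.
For each edge $e$ at $v_j$ whose other end has color $i$, choose a path from input $i$ to sink $j$.
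Its last gain should be the coefficient of $e$ in the equation of $v_j$.
The paths of one group can be chosen disjoint except at the sinks, and together they use at most $2DP\le\Delta$ arcs.
Replace each arc by parallel copies so that no copy is used by more than $\Delta$ groups.
There are still $O(N)$ arcs.

\emph{The system.}
The rows are the left groups and the arcs used by right groups.
The columns are the right groups and the arcs used by left groups.
These are four classes, and all pairs are allowed.
Let $\Sigma$ consist of the pairs of groups joined by an edge, and the pairs of a group and an arc that it uses.

Add a fifth class, with a column $c^*$ for every column $c$, and impose on every row $r$ the equations
\[
S(r,c)-2S(r,c^*)=-[(r,c)\in\Sigma]\qquad\text{for all }c.
\]
By parity, these force $S(r,c)=\pm1$ on $\Sigma$ and $S(r,c)=S(r,c^*)=0$ elsewhere.
On $\Sigma$, both signs are possible.

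Each class of groups also has one coordinate for every network vertex.
An opposite group of color $i$ weighs the unit vector of input $i$.
An arc from $a$ to $b$ with gain $\gamma$ weighs $\gamma e_b-e_a$, and the columns $c^*$ weigh $0$.
The target of a group at sink $j$ is the right-hand side of its vertex $v_j$, and its other targets are $0$.
For a matrix supported on $\Sigma$, these equations say that every path carries the value of its edge, and that the equations of $\Gamma$ hold.
This proves (iii).
Sending the edge values given by $\xi$ along the paths defines $S_\xi$, which satisfies (i) and (ii).
\end{proof}

\subsection{Removing targets and class-dependent weights}\label{sec:plain}
The next lemma forces a path through all nodes.
Each node can then receive its target from its successor.

\begin{lemma}\label{lem:root}
The encoding of Lemma~\ref{lem:pack} can be changed into one with $14$ classes, $O(N)$ nodes and degree $O(\Delta)$, in which exactly one node has a nonzero target.
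This node is a row, and its only nonzero entry in $S_\xi$ is a $1$ in a fixed column.
\end{lemma}
\begin{proof}
Pad the five classes to a common size $N'$ with nodes of weight and target zero.
Add nine new classes of that size.
Number all nodes $v_0,\dots,v_{14N'-1}$ so that the classes are the residues modulo $14$.
Even residues are rows, and the old classes are $2,4,7,9,11$.
Allow the old pairs and all pairs of consecutive residues.

On the class of $v_i$, impose for every $j\equiv i\pmod{14}$ with $-1\le j\le14N'-2$ the new equation
\begin{equation}\label{eq:path}
S(v_i,v_{j+1})-S(v_i,v_{j-1})=[i=j=0],
\end{equation}
where terms with a negative index are omitted.
For an old class $a$, replace the old equation of $v_i$ by
\begin{equation}\label{eq:hom}
\sum_{u\text{ old}}S(v_i,u)\,w_a(u)-\sum_{j\equiv i}S(v_i,v_{j+1})\,\tau(v_j)=0.
\end{equation}
Only $v_0$ now has a nonzero target.
Extend $S_\xi$ by the entries $S_\xi(v_i,v_{i+1})=1$.
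Then \eqref{eq:path} holds exactly, and \eqref{eq:hom} holds up to the old error term.

Conversely, \eqref{eq:path} implies $S(v_i,v_{j+1})=[i=j]$, by induction on $i+j$.
For $j\le0$ this is \eqref{eq:path} itself.
For $j\ge1$, equation \eqref{eq:path} and the claim for the pair $(j-1,i-1)$ give $S(v_i,v_{j+1})=S(v_{j-1},v_i)=[j-1=i-1]$.
So in any solution, \eqref{eq:hom} is the old equation.
\end{proof}

\begin{definition}[Plain encoding]
An encoding is \emph{plain} if the following hold.
\begin{enumerate}[(P1)]
\item The weight $w(v)$ of a node is the same for all opposite classes. The weights of the columns in any one class are linearly independent.
\item Two rows $o_1,o_2$, the \emph{roots}, have a common target $\omega$ and satisfy $w(o_1)+w(o_2)=0$. All other targets are zero. Property (iii) remains true if one or both root targets are negated.
\item The root rows of $S_\xi$ have entries $0$ and $1$, and vanish outside the first column of each class.
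\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:plain}
Under the assumptions of Lemma~\ref{lem:pack}, the formula has a plain encoding with $O(1)$ classes, $O(N)$ nodes and degree $O(\Delta)$.
\end{lemma}
\begin{proof}
Start from Lemma~\ref{lem:root}, and pad all weight vectors to the same dimension.
Replace each node $v$ by nodes $v^1,v^2$ and, for each class $b$ allowed with the class of $v$, nodes $v^3_b,v^4_b$.
Write $v^1_b=v^1$ and $v^2_b=v^2$.
Copies of the nodes of one class with the same indices form a class.
If $r$ and $c$ lie in an allowed pair of classes $a$ and $b$, allow $(r^i_b,c^j_a)$ exactly when $i+j\equiv0$ or $1\pmod4$.
These eight positions form the cycle
\[
r^1,\ c^3_a,\ r^2,\ c^2,\ r^3_b,\ c^1,\ r^4_b,\ c^4_a,\ r^1 .
\]
The weight of $v^j_b$ has two parts.
The first is $(-1)^je_v$, with a unit vector $e_v$ for each old node.
The second is $w_b(v)$ if $j=3$, and zero otherwise.
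The nodes $v^1,v^2$ have target $(0,\tau(v))$, and the others have target zero.

On the cycle, the two neighbors of any node have superscripts of different parity.
So the first parts of the equations say precisely that the eight entries are equal.
Call their value $S(r,c)$.
The second parts then give the old equation of $v$ at $v^1$ and at $v^2$, and nothing at $v^3_b$ and $v^4_b$.
Copying each entry of $S_\xi$ to its eight positions therefore yields an encoding.
The roots are $v_0^1$ and $v_0^2$, and we list the copies of $v_1$ first in their classes.
If root targets are negated, a solution still yields a matrix $S$ such that $S$ or $-S$ solves the old system.
Properties (P1)--(P3) follow.
\end{proof}

\section{The complexity of $iRR$ with many opponents}\label{sec:draws}
It remains to enforce the allowed pairs, the root targets and regularity by strengths alone.
Section~\ref{sec:blocks} provides a set system of constant size for this purpose, and Section~\ref{sec:instance} builds the teams.
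Section~\ref{sec:base} proves the main theorem.
Pots, associations and connectivity follow in Sections~\ref{sec:ext} and~\ref{sec:conn}.

\subsection{Points and blocks}\label{sec:blocks}
Name the column classes of Lemma~\ref{lem:plain} by the even numbers in a set $\Theta=\{8,10,12,\dots\}$ of constant size, and let $\Theta^+=\Theta\cup\{1,6\}$.
Put $g_0=2$, $g_2=2\sum_{t\in\Theta^+}t$, and $g_t=3$ for $t\in\Theta^+$.
Let $\Omega$ contain $4g_t$ \emph{points of size $t$} for each $t\in\Theta^+\cup\{0,2\}$.
The number $h=\sum_t tg_t$ is odd.

We identify subsets of $\Omega$ with their indicator vectors.
For $z\in\mathbb Q^\Omega$, let $\sigma(z)=\sum_i\operatorname{size}(i)z_i$, let $\zeta(z)$ be the sum of the coordinates of size $0$, and let $\pi_i(z)=z_i$.
A \emph{block} is a set $z\subseteq\Omega$ with $\sigma(z)=h$, $\zeta(z)=2$, and at most $2g_t$ points of each size $t$.

\begin{lemma}\label{lem:blocks}
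\begin{enumerate}[(a)]
\item Given four distinct points, some block contains the first two and misses the last two. Every block belongs to a partition of $\Omega$ into four blocks.
\item Every integer vector $y$ with $\sigma(y)=jh$ and $\zeta(y)=2j$, for an integer $j$, is an integer combination of blocks.
\item A linear function that is constant on blocks is a linear combination of $\sigma$ and $\zeta$.
\item A linear function with values in $\{0,1\}$ on blocks agrees on blocks with $0$, $1$, $\pi_i$ or $1-\pi_i$, for some point $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $n_t$ count the points of size $t$ in a block.
Every choice of $n_t\in\{0,\dots,6\}$ for $t\in\Theta^+$, with $n_1$ odd, occurs.
Indeed, the required value $n_2=g_2+\frac12\sum_{t\in\Theta^+}t(3-n_t)$ is then an integer between $0$ and $2g_2$.
The points of each size can be chosen freely.

(a) For the first claim use the counts $g_t$.
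For the second, add one block with counts $2g_t-n_t$ and two with counts $g_t$.

(b) The differences of blocks include all \emph{swaps} $e_i-e_{i'}$ of points of equal size.
They also include \emph{trades}, which raise $n_1$ by two, or another $n_t$ with $t\in\Theta^+$ by one, and adjust $n_2$.
Subtract $j$ times a block from $y$.
The coordinates of size $1$ now have an even sum, so trades can make the sum zero for every size in $\Theta^+$.
It is then zero for sizes $0$ and $2$ as well, and what remains is a combination of swaps.

(c) The argument with $j=0$ shows that swaps and trades span the common kernel of $\sigma$ and $\zeta$.

(d) Let the function be $f(z)=\sum_if_iz_i$.
Call two points of equal size \emph{uneven} if their coefficients differ.
By (a), two disjoint uneven pairs would allow two successive swaps that both increase $f$, which is impossible.
As each size has at least four points, all uneven pairs must contain a common point $i$.
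Hence $f=f'+\lambda\pi_i$, where $f'$ depends only on the counts $n_t$.
For each trade, there are three blocks avoiding $i$ whose counts form an arithmetic progression in its direction.
Their values form a progression in $\{0,1\}$, so $f'$ vanishes on the trade.
Thus $f'$ is constant on blocks, and the claim follows.
\end{proof}

\subsection{The instance}\label{sec:instance}
Let $k$ be sufficiently large, let $n\ge18k$, and let $nk$ be even.
Put
\[
K=\lfloor(n-2k)/(8k)\rfloor\ge2,\qquad F=\lfloor k/C\rfloor,
\]
where $C$ is a sufficiently large constant.
Choose integers $\mu,\nu$ with $\mu h+2\nu=k$ and $k/(3h)\le\mu\le k/(2h)$; this is possible because $h$ is odd.
Fix a plain encoding of $\varphi$ with at most $(K-1)F/2$ nodes and degree at most $F/6$.

\paragraph{Sites.}
Give every node $v$ a \emph{shadow} $v'$ of weight zero in the same class.
A \emph{site} is a pair $(\alpha,\eta)$, where $\alpha\in\{1,\dots,K\}$ is called a \emph{copy} and $\eta\in\{0,1\}$.
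Site $(1,0)$ receives the roots and the shadows of the first columns of the classes.
Site $(1,1)$ receives the shadows of the roots and these first columns.
The other rows and their shadows go to sites $(\alpha,0)$, and the other columns and their shadows to sites $(\alpha,1)$, with $\alpha\ge2$ and at most $F$ nodes per site.
In addition, every site gets $F$ \emph{spare} nodes of each class, of weight zero.

\paragraph{Column teams.}
In each copy, a point of size $t>0$ has a \emph{cell} of $\mu t$ teams, and a point of size $0$ has a cell of $\nu$ teams.
One team in each cell is a \emph{marker}, whose size is that of the point.

There is one exception.
Fix a point $i^*$ of size $6$.
In copy $1$, its cell consists of two halves of $3\mu$ teams, each with a marker of size $3$.
The marker of the first half has weight $-\omega$, and that of the second has weight $\omega$.

For $t\in\Theta$, fix two points $i_t^0,i_t^1$ of size $t$.
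A column node $c$ of class $t$ at site $(\alpha,\eta)$ is represented by two non-marker teams $c,\bar c$ in the cell of $i_t^\eta$ in copy $\alpha$.
Their weights are $w(c)$ and $-w(c)$.
There is room, since $4F+1\le\mu t$ for large $C$.
All other column teams have weight zero, so every full cell has total weight zero.
Each copy has $4\mu h+8\nu=4k$ column teams.

\paragraph{Row teams.}
Every row team belongs to a copy and has an \emph{address} in $\mathbb Q^\Omega$.
Fix a block $u$ with three points of size $1$ and no point of any other size in $\Theta^+$.
For $t\in\Theta$, fix pairwise disjoint sets $Q_t$ of $t/2$ points of size $2$ in $u$.
For $U\subseteq\Theta$, define the block
\[
u^\eta(U)=u+\sum_{t\in U}\bigl(e_{i_t^\eta}-Q_t\bigr).
\]
Let $r$ be a row node at site $(\alpha,\eta)$, and let $U$ be the set of column classes allowed for it.
It is represented by the following teams of copy $\alpha$.
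\begin{center}
\begin{tabular}{lll}
\toprule
team & address & weight\\
\midrule
the \emph{principal} $r$ & $u^\eta(U)$ & $w(r)$\\
a \emph{companion} $r_t$ for each $t\in U$ & $u^\eta(\{t\})$ & $-w(r)$\\
one more companion & $u$ & $(|U|-1)\,w(r)$\\
\bottomrule
\end{tabular}
\end{center}
The principals of $o_1,o_2,o_1',o_2'$ are \emph{exceptional}.
From their addresses we remove the three points of size $1$, and we add $\frac12e_{i^*}$.
This preserves $\sigma$ and $\zeta$.
A principal or companion is \emph{barred} from $t\in\Theta^+$ if its address vanishes on all points of size $t$.

Each copy also has one row \emph{marker} with address $z$ for every block $z$, and some \emph{idle} teams whose addresses are blocks.
These have weight zero and are barred from nothing.
We choose the idle teams so that the addresses in each copy sum to $k\one$.

To see that this is possible, complete each address that is a block to a partition, using Lemma~\ref{lem:blocks}(a).
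By Lemma~\ref{lem:blocks}(b), the sum of the four exceptional addresses is an integer combination of $O(1)$ blocks.
Add the blocks that occur negatively, and complete those that occur positively.
The total is now $j\one$ with $j=O(F)$, so $j\le k$ for large $C$.
Add $k-j$ further partitions.
Applying $\zeta$ to the total shows that each copy has $4k$ row teams.

\paragraph{Padding.}
Split the remaining $n-8kK\ge2k$ teams into an even number of \emph{locked sets} of $k$ teams and a set $Z$ with $2k\le|Z|<4k$.

\paragraph{The default draw.}
In the draw $H_0$, a row team plays the cells, in its own copy, of all points where its address is $1$.
In addition, the principals $o_1,o_2$ play the first half of the split cell, and $o_1',o_2'$ play the second half.
The locked sets are paired into complete bipartite graphs.
The set $Z$ carries any $k$-regular graph, which we take bipartite if $n$ is even.
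Row teams have $\mu h+2\nu=k$ opponents.
So do column teams, since the addresses sum to $k\one$.

\paragraph{Strengths.}
For $W\subseteq T$ and a block $z$, let $f_\alpha(z)$ indicate whether $W$ contains the row marker with address $z$ in copy $\alpha$.
Fix a partition $z^1,\dots,z^4$ of $\Omega$ into blocks.
Let $y_{\alpha,t}$ be the sum of the addresses of the teams in copy $\alpha$ that are barred from $t$.
This is an integer vector, because $o_j$ and $o_j'$ have the same bars.
By Lemma~\ref{lem:blocks}(b) we can fix integers with $y_{\alpha,t}=\sum_z\lambda_{\alpha,t,z}\,z$.
Call $W$ \emph{balanced} if the following hold.
\begin{enumerate}[(E1)]
\item In each copy, twice the total size of the column markers in $W$ equals $h$ times the number of those of size $0$.
\item The number of column teams in $W$ is $k/2$ times the number of column markers of size $0$ in $W$. For $t\in\Theta$, the number of teams of $W$ in cells of points of size $t$ is $\mu t$ times the number of markers of size $t$ in $W$.
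\item Each $f_\alpha$ is the restriction of a linear function to the blocks.
\item The number of row teams in $W$ is $k\sum_\alpha\sum_{j=1}^4f_\alpha(z^j)$.
\item For $t\in\Theta^+$, the number of teams in $W$ barred from $t$ is $\sum_{\alpha,z}\lambda_{\alpha,t,z}f_\alpha(z)$.
\item $W$ contains all or none of each locked set.
\item The row teams in $W$ have total weight zero, and so do the column teams in $W$.
\end{enumerate}
These conditions amount to polynomially many homogeneous equations $\sum_{i\in W}a_{\ell i}=0$ with integer coefficients.
Let $A=\max|a_{\ell i}|$ and define
\[
s_i=s_0+\sum_\ell a_{\ell i}\,(2nA+1)^\ell,
\]
with $s_0$ large enough to make all strengths positive.
A set $W$ is balanced exactly when its total strength is $|W|s_0$.

\begin{lemma}\label{lem:default}
All opponent sets of $H_0$ satisfy (E1)--(E6).
They satisfy (E7) too, except that the opponents of the principals $o_j$ weigh $-\omega$ and those of $o_j'$ weigh $\omega$.
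A draw is fair if and only if all its opponent sets are balanced.
\end{lemma}
\begin{proof}
Conditions (E1), (E2) and (E6) are immediate.
For a team in the cell of $i$ in copy $\alpha$, we have $f_\alpha=\pi_i$, and the functions of the other copies vanish.
This gives (E3) and (E4).
Both sides of (E5) equal $(y_{\alpha,t})_i$.
This is also true in the split cell, because $o_j$ and $o_j'$ have the same bars.

For row teams, the claim about (E7) holds because full cells have weight zero.
For column teams it follows from the identity
\[
u^\eta(U)-\sum_{t\in U}u^\eta(\{t\})+(|U|-1)\,u=0 .
\]
The changes to the exceptional principals contribute nothing, since $w(o_1)+w(o_2)=0$ and shadows have weight zero.

Summing over all opponent sets of $H_0$ shows that $T$ is balanced.
Hence $\bar s=s_0$, and the last claim follows.
\end{proof}

\subsection{The base case}\label{sec:base}
We first show that the bars are respected by every fair draw.

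\begin{lemma}\label{lem:bars}
In a fair draw, every row team plays only column teams, and the markers among them have total size $h$.
A team barred from $t$ plays no marker of size $t$.
A team barred from $6$ plays no marker of size $3$.
\end{lemma}
\begin{proof}
Let $W$ be a balanced set of $k$ teams.
By (E1) and since $h$ is odd, $W$ has an even number of markers of size $0$ in each copy.
By (E2), (E4) and (E6), its numbers of column teams, of row teams, and of teams in each locked set are multiples of $k$.
In the four cases of Lemma~\ref{lem:blocks}(d), the sum $\sum_jf_\alpha(z^j)$ equals $0$, $4$, $1$ and $3$.
So exactly one of the following holds.
\begin{itemize}
\item $W$ consists of column teams. Its markers lie in one copy, have total size $h$, and include exactly two of size $0$.
\item $W$ consists of row teams. One $f_\alpha$ equals some $\pi_i$, and the others vanish.
\item $W$ is a locked set, or $W\subseteq Z$.
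\end{itemize}
A \emph{unit} is the set of row markers of a copy, the set of column markers of a copy, a locked set, or $Z$.
Every opponent set meets exactly one unit.

Fix a copy $\alpha$.
Let $T_i$ be the set of teams that lie in a unit and whose opponent set has $f_\alpha=\pi_i$.
These sets are disjoint.
As the draw is symmetric, the opponents of the row marker $z$ of copy $\alpha$ that lie in units are exactly $\bigcup_{i\in z}T_i$.
Any two points lie in a common block, so all $T_i$ lie in the same unit.

The row markers $z^1,\dots,z^4$ have pairwise disjoint sets of opponents in this unit.
That is impossible in a locked set, and in $Z$ because $|Z|<4k$.
It is impossible in a unit of row markers, since any two functions $\pi_i,\pi_{i'}$ equal $1$ on a common block.
So the unit consists of the column markers of a copy $\alpha'$.
In particular, row markers play only column teams.
Any team that plays a row team also plays a row marker, and so is a column team.
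This proves the first claim.

Let $\sigma_i$ be the total size of $T_i$, and let $\zeta_i$ be its number of markers of size $0$.
Every block $z$ has $\sum_i\sigma_iz_i=h$ and $\sum_i\zeta_iz_i=2$.
By Lemma~\ref{lem:blocks}(c), both functions have the form $a\sigma+b\zeta$.
Looking at points of sizes $1$ and $0$ shows that $a,b$ are nonnegative integers.
As $h$ is odd and exceeds $2$, the equation $ah+2b=h$ forces $(a,b)=(1,0)$, and $ah+2b=2$ forces $(a,b)=(0,1)$.
Therefore $\sigma_i=\operatorname{size}(i)$ and $\zeta_i=[\operatorname{size}(i)=0]$.

It follows that the $T_i$ are nonempty and, by comparing totals, that they partition the column markers of $\alpha'$.
If $\alpha'\ne1$, there are $|\Omega|$ such markers, so all $T_i$ are singletons.
If $\alpha'=1$, exactly one $T_i$ is a pair.
No point has size $3$, so this pair consists of the two markers of size $3$, and its point has size $6$.

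A marker has only one opponent set, so $\alpha\mapsto\alpha'$ is injective, and hence bijective.
Thus the opponent set of every column marker has $f_\alpha=\pi_i$ for some $\alpha$ and some point $i$ of the same size, with $6$ in place of $3$.
If $i$ has size $t\in\Theta^+$, then by (E5) this set contains $(y_{\alpha,t})_i=0$ teams barred from $t$.
\end{proof}

\begin{lemma}\label{lem:sound}
If a fair draw exists, then $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
For nodes $r,c$ of the encoding, put
\[
S(r,c)=[r\text{ plays }c]-[r\text{ plays }\bar c].
\]
By Lemma~\ref{lem:bars} and (E2), a team barred from $t\in\Theta$ plays nobody in the cells of points of size $t$.
So $S$ is a candidate.

A principal that is not exceptional is barred from $6$, and so plays no marker of size $3$.
For it, (E7) reads $\sum_cS(r,c)w(c)=0$.
A root principal is barred from $1$, yet plays markers of odd total size.
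It therefore plays exactly one marker of size $3$, and (E7) reads $\sum_cS(r,c)w(c)=\pm\omega$.

A companion is barred from $6$ and from all but at most one $t\in\Theta$.
By (E7) and the independence in (P1), it plays both or neither of $c,\bar c$, for every column $c$ of the encoding.
Subtracting (E7) for the opponents of $\bar c$ from (E7) for those of $c$ now gives $\sum_rS(r,c)w(r)=0$.
So $S$ is a solution up to the signs of the root targets, and (P2) applies.
\end{proof}

\begin{lemma}\label{lem:complete}
There are draws $H(\xi)$, one for each assignment, in which the presence of any given match depends on at most three variables.
Their opponent sets satisfy (E1)--(E6) exactly, and (E7) up to error terms.
\end{lemma}
\begin{proof}
Let $r$ be a row node and $c$ a column node of an allowed class $t$, including shadows and spares.
The \emph{link} $rc$ is the set of four matches between $\{r,r_t\}$ and $\{c,\bar c\}$.
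Different links are disjoint.
In $H_0$, a link is fully present if its nodes share a site, and fully absent otherwise.

For each mask position $(r,c)$ where $r$ is not a root, call the four pairs in $\{r,r'\}\times\{c,c'\}$ \emph{demands}.
The two nodes of a demand are at different sites.
For a demand $(\rho,\gamma)$, choose a spare $\hat\gamma$ of the class of $\gamma$ at the site of $\rho$, and a spare $\hat\rho$ of the class of $\rho$ at the site of $\gamma$.
Its \emph{exchange} removes the links $\rho\hat\gamma,\hat\rho\gamma$ and adds the links $\rho\gamma,\hat\rho\hat\gamma$.

We choose the spares greedily so that no link occurs in two exchanges.
A node is in at most $F/3$ demands, so at least $4F^2/9$ choices have $\rho\hat\gamma$ and $\hat\rho\gamma$ unused.
A link $\hat\rho\hat\gamma$ can only have been used by a demand whose row is at the site of $\rho$.
There are at most $F^2/3$ such demands, so a choice remains.

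Any subset of the exchanges can now be applied to $H_0$.
Each affected team replaces two non-marker opponents of total weight zero by two others of total weight zero.
The new ones have the same bars, or lie in a cell of a point of the same size.
So neither side of any equation in (E1)--(E7) changes.

To obtain $H(\xi)$, treat each mask position $(r,c)$ as follows.
\begin{itemize}
\item If $S_\xi(r,c)=1$, apply the exchanges that add the links $rc'$ and $r'c$. Then replace the single matches $\{r,c'\},\{r',c\}$ by $\{r,c\},\{r',c'\}$.
\item If $S_\xi(r,c)=-1$, apply the exchanges that add the links $rc$ and $r'c'$. Then make the opposite replacement.
\end{itemize}
For a root, only the first case occurs, by (P3).
No exchange is needed there, since by our choice of sites the links $rc',r'c$ are present and $rc,r'c'$ are absent.
Different positions affect different matches, so each match depends on at most one entry of $S_\xi$.

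The replacements preserve degrees and (E1)--(E6).
For each node $v$ of the encoding, they add $\sum_uS_\xi(v,u)w(u)$ to the weight of the opponents of team $v$, and subtract it for team $v'$.
This sum is $\tau(v)$ up to an error term.
By Lemma~\ref{lem:default}, that is exactly the correction required for (E7).
\end{proof}

Combining the lemmas gives our main result.

\begin{theorem}\label{thm:main}
There are constants $k_0$ and $\delta>0$ with the following property.
Let $k_0\le k\le n/18$ with $nk$ even, and let $\varphi$ be a formula with at most $\delta M(n,k)$ clauses.
In time polynomial in $n$, one can compute strengths $s_1,\dots,s_n$ such that:
\begin{enumerate}[(a)]
\item a fair draw with $k$ opponents per team exists if and only if $\varphi$ is satisfiable;
\item there are draws $H(\xi)$ in which each match depends on at most three variables, and the opponents of each team have total strength $k\bar s$ up to an error term.
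\end{enumerate}
For even $n$, the same holds for $iRR_{2,1}$.
\end{theorem}
\begin{proof}
We have $F=\Omega(k)$, and $(K-1)F=\Omega(n)$ because $n<26k(K-1)$.
Apply Lemma~\ref{lem:plain} with $N=\lfloor n/C'\rfloor$ and $\Delta=\lfloor k/C'\rfloor$.
For a large constant $C'$, the encoding is small enough for Section~\ref{sec:instance}.
For large $k_0$ we have $N/\Delta\ge n/(2k)$, and so $M(N,\Delta)=\Omega(M(n,k))$.
Lemmas~\ref{lem:default} and~\ref{lem:complete} give (b), so $H(\xi)$ is fair when $\xi$ satisfies $\varphi$.
Lemma~\ref{lem:sound} gives the converse.
For even $n$, all $H(\xi)$ respect the bipartition of $H_0$ that separates row teams from column teams.
Take its sides as the associations.
\end{proof}

There are at most $\binom{\binom n2}{nk/2}\le(en/k)^{nk/2}$ sets of $nk/2$ matches, and this bounds the time of exhaustive search.

\begin{corollary}\label{cor:time}
Assume the Satisfiability Hypothesis.
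Let $0<\kappa\le1$ be rational and let $\varepsilon>0$.
Then neither $iRR$ nor $iRR_{2,1}$, restricted to $k=\lfloor n^\kappa/18\rfloor$, can be solved in time $2^{O(n^{1+\kappa-\varepsilon})}$.
Nor can the minimum bandwidth be approximated within any multiplicative factor in that time.
\end{corollary}
\begin{proof}
Given a formula with $m$ clauses, take the least even $n$ to which Theorem~\ref{thm:main} applies.
Since $M\ge nk/\log n$, we get $n^{1+\kappa}=O(m\log m)$.
The supposed algorithm would decide satisfiability in time $2^{O(m^{1-\varepsilon'})}$ for some $\varepsilon'>0$.
A multiplicative approximation decides whether the minimum bandwidth is $0$.
\end{proof}

\subsection{The extended case}\label{sec:ext}
The next result shows that the lower bound needs some restriction on both the pots and $k$.

\begin{theorem}\label{thm:easy}
$iRR_{n,k}$ and $iRR_{2,k}$ can be solved in time $3^n$ for all $k$.
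For $k=n/2$, $iRR$ can be solved in time $2^{n/2}$.
\end{theorem}
\begin{proof}
With $k$ pots, call a set \emph{admissible} if it has one team from each pot and total strength $k\bar s$.
For $iRR_{2,k}$, require also that it lies in one association.
Every team plays exactly one team from the first pot.
So in a fair draw, the opponent sets of the teams in that pot partition $T$ into $n/k$ admissible sets.
The matches inside the pot form a perfect matching, so $n/k$ is even.
With two associations, regularity forces them to have equal size.

Conversely, suppose these conditions hold.
Pair up the parts, across associations if required, and join each pair completely.
This draw is fair.
Dynamic programming over subsets finds such a partition in time $3^n$.

Now let $k=n/2$ in the base case.
If some $k$-set has total strength $k\bar s$, then so does its complement, and joining the two completely is fair.
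Such a set is clearly necessary.
The method of Horowitz and Sahni~\cite{HS} finds one in time $2^{n/2}$.
\end{proof}

\subsection{Connectivity}\label{sec:conn}

\begin{corollary}
If $8k$ divides $n$, Theorem~\ref{thm:main}(a) also holds for connected fair draws.
In particular, deciding whether given strengths admit a connected fair draw is NP-complete for every fixed $k\ge k_0$.
\end{corollary}
\begin{proof}
Take $K=n/(8k)$ and use no padding.
The proofs above are unaffected.
Suppose that $\xi$ satisfies $\varphi$.
In $H(\xi)$ the markers of a copy induce a connected graph, and every team plays a marker of its own copy.
So every component contains a match between an idle team and a non-marker in the cell of a point of size $0$.
All idle teams have equal strength, and so do all these non-markers.

Take two such matches in different components and swap their column teams.
The draw stays fair.
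The two components merge, because a regular bipartite graph of degree at least two has no bridge.
Repeat until the draw is connected.
\end{proof}

\section{Computing draws: limits of the integer program}\label{sec:ip}
The integer program of~\cite{WS} has binary variables $x_{ij}=x_{ji}$.
It minimizes the difference between two variables that bound the average opponent strengths from above and below.
Without pots, its solutions of value $0$ are given by
\begin{equation}\label{eq:ip}
\sum_{j\ne i}x_{ij}=k,\qquad\sum_{j\ne i}s_jx_{ij}=k\bar s\qquad(i\in T).
\end{equation}

A \emph{pseudo-expectation of level $d$} is a linear functional $\pE$ on the functions of degree at most $2d$ of some binary variables, with $\pE[1]=1$ and $\pE[f^2]\ge0$ for $\deg f\le d$.
It \emph{satisfies} an equation $g=0$ if $\pE[fg]=0$ whenever $\deg f+\deg g\le2d$.

A \emph{branching tree} is a binary tree in which each inner node fixes one match variable to $0$ or $1$.
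A node is \emph{open at level $d$} if some pseudo-expectation of level $d$ satisfies \eqref{eq:ip} and the fixings leading to that node.
At an open node, the level-$d$ Lasserre (sum-of-squares) relaxation has value $0$.
So does every weaker relaxation, including the linear one.
If no fair draw exists, branch-and-bound cannot close such a node.

We use the following known result.

\begin{theorem}[Grigoriev~\cite{Grigoriev}, Schoenebeck~\cite{Schoenebeck}]\label{thm:gs}
There is a constant $\gamma>0$ such that, for every sufficiently large $m$, some unsatisfiable formula with at most $m$ clauses has a pseudo-expectation of level at least $\gamma m$ that satisfies $\chi_j=0$ for all clauses $j$.
\end{theorem}

The original results concern parity equations on three variables, each of which is equivalent to four clauses.

\begin{theorem}\label{thm:bb}
There are constants $k_0$ and $\delta'>0$ with the following property.
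For $k_0\le k\le n/18$ with $nk$ even, there is an instance without a fair draw such that every branching tree with at most $2^{\delta'M}$ leaves has a leaf that is open at level $\lfloor\delta'M\rfloor$.
On the other hand, if the root of any instance is open at level $nk/2+1$, then a fair draw exists.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} to the formula of Theorem~\ref{thm:gs} with $m=\lfloor\delta M\rfloor$.
The instance has no fair draw.
Substituting $H(\xi)$ for $x$ multiplies degrees by at most three.
It turns the difference of the two sides of each equation in \eqref{eq:ip} into an error term.
So $f\mapsto\pE[f(H(\xi))]$ is a pseudo-expectation of level $d=\lfloor\gamma m/3\rfloor$ that satisfies \eqref{eq:ip}.
From now on $\pE$ denotes this functional.

Take a tree with at most $2^{d/2}$ leaves, and walk down from its root.
At a node that branches on $x_{ij}$, let $\ell\in\{x_{ij},1-x_{ij}\}$ be the indicator of a child with at most half of the leaves below that node.
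If $\pE[\ell]=0$, move to the other child.
Otherwise move to this child, and replace $\pE$ by $f\mapsto\pE[\ell f]/\pE[\ell]$.
This lowers the level by one and preserves \eqref{eq:ip}.
It happens at most $d/2$ times, so we reach a leaf with level $d'\ge d/2$.

A $0/1$-valued function is its own square.
Hence $0\le\pE[\ell'f]\le\pE[\ell']$ for every branch indicator $\ell'$ and every $0/1$-valued $f$ of degree below the current level.
In particular, the indicator $\ell'$ of a rejected branch keeps $\pE[\ell']=0$ for the rest of the walk.
At the leaf, Cauchy--Schwarz gives
\[
\pE[\ell'fg]^2\le\pE[\ell'f]\;\pE[g^2]=0
\]
for monomials with $\deg f<d'$ and $\deg g\le d'$.
So all fixings are satisfied, and the leaf is open at level $d'=\Omega(M)$.

For the last claim, let $\pE$ have level $nk/2+1$ and satisfy \eqref{eq:ip}.
For a set $I$ of at most $nk/2$ matches, write $x_I=\prod_{e\in I}x_e$.
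The degree equations give
\[
(nk/2-|I|)\,\pE[x_I]=\sum_{e\notin I}\pE[x_Ix_e],
\]
where all terms are nonnegative.
Starting from $I=\emptyset$, we find a set $J$ of $nk/2$ matches with $\pE[x_J]>0$, and then $\pE[x_Jx_e]=0$ for $e\notin J$.
For each equation $g=0$ in \eqref{eq:ip}, it follows that $0=\pE[x_Jg]=g(J)\,\pE[x_J]$.
So $J$ is a fair draw.
\end{proof}

For $k_0\le k\le n^{1-\varepsilon}$ and large $n$, the Lasserre level needed in the worst case to rule out a fair draw is therefore $\Theta(nk)$.

\section{Conclusion and implications}\label{sec:conclusion}
For $k_0\le k\le n/18$, the strengths of $n$ teams can express a formula with almost as many clauses as the tournament has matches.
This rules out a substantially smaller exponent than that of exhaustive search for branching on matches.
Under the Satisfiability Hypothesis it does so for all algorithms, when $k$ grows as a power of $n$.
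Prescribing one opponent from each pot, as the UEFA Conference League does, turns the problem into a partition problem, at least when there are no association rules or just two associations.

The results are asymptotic.
The constant $k_0$ is very large and the strengths are long numbers, so we claim nothing about small ratings or about a tournament with $n=36$ and $k=8$.

A factor $\log n$ separates $M$ from the exponent of exhaustive search, and there is a reason why reductions lose it.
The answer to an instance is determined by a linear basis chosen among the $k$-sets of total strength $k\bar s$, which takes $O(nk\log(n/k))$ bits.
Theorem~\ref{thm:main} thus already stores $m$ clauses in $O(m\log m)$ bits, the usual length of a formula.
Packing asymptotically more clauses would compress formulas below that length.
Barriers of this kind are studied in~\cite{KM,BCKM}.

We leave open the range $k>n/18$ with $k\ne n/2$, and formats with two opponents from each pot.

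\end{document}
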